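# Constructing a Decision Tree from the Spectrum of an Ensemble on d Continuous Features: The Size Exponent at Constant Uniform Margin Is Θ(d^{3/4})

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble learned from a data stream keeps acquiring leaves and thresholds while its features stay fixed. With $N$ leaves on $d$ continuous features, the smallest equivalent axis-parallel decision tree can have order $N^d$ leaves. This paper determines how the exponent changes when the class scores lie in $[-1,1]$ and have margin $\gamma$ at every point. For arbitrary real weights and any number of classes, it constructs an exactly equivalent tree of depth $O((d/\gamma)^{3/4}\log N+d\log 2d)$. It also proves a matching lower bound: for every fixed $\gamma\in(0,1)$ and $N$ large in terms of $d$, the worst-case number of leaves is $N^{\Theta(d^{3/4})}$. The construction uses a spectrum that needs no discretization fixed in advance. Its central step shows that every nonzero coefficient of the ensemble's decision is located by a few leaves of the ensemble.

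## 1 Introduction

A common way to mine a data stream is to fit a tree to each new block of data and add it to an ensemble. The number of leaves then grows without limit. If the features are continuous, so does the number of distinct thresholds. One would like to replace the accumulated model by a single tree that makes the same predictions.

Park and Kargupta [13] proposed doing this through the Fourier domain. They transform each tree, add the spectra, and grow a tree from the sum. Their method needs categorical features, and they leave open the treatment of trees that discretize continuous features as they grow. They also give no bound on how simple an equivalent tree can be.

This paper addresses both matters for ensembles with a uniform margin. For two classes, this means that the score $F$ satisfies $\gamma\le|F(x)|\le1$ at every point $x$. The individual weights may have any sign and size. For axis-parallel trees with $N$ leaves in total on $d$ features, we prove the following.

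1. In a basis of threshold functions, the ensemble's decision has at most $(2d+1)^dN^{O(\sqrt d/\gamma)}$ nonzero coefficients. For fixed $\gamma<1$, the order $\sqrt d$ is optimal (Theorem 1).
2. There is an equivalent tree of depth $O((d/\gamma)^{3/4}\log N+d\log 2d)$ (Theorem 2).
3. For fixed $\gamma<1$ and $N$ large in terms of $d$, some ensembles require $N^{\Omega(d^{3/4})}$ leaves. Some require $N^{\Omega(d^{3/4}/\log d)}$ leaves even for 60% agreement under a suitable distribution (Theorem 3).

Some margin assumption is necessary, since margin $1/(2d-1)$ already permits the full exponent $d$ (Section 6.1).

Section 2 describes earlier work, and Section 3 sets up the threshold spectrum. Section 4 bounds the spectrum of the decision. Section 5 converts that spectrum into a tree. Section 6 proves the lower bounds, and Section 7 lists what remains open.

## 2 Simplifying Ensembles: Earlier Work

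### 2.1 Single Trees from Ensembles

Vidal, Pacheco and Schiffer [15] compute a smallest equivalent tree by dynamic programming on the grid of all thresholds. That grid has at most $N^d$ points. They show that the sum of the depths of the base trees is a tight bound on the depth. Komusiewicz et al. [10] bound the number of leaves by the product of the leaf counts and give lower bounds exponential in the number of trees. These bounds make no use of a margin, and they deteriorate as trees are added. We know of no published bound of the form $N^{o(d)}$ for the ensembles considered here.

### 2.2 Polynomials and Decision Trees

Nisan and Szegedy [12] showed that a Boolean function approximated by a polynomial of low degree has a shallow tree. Building on Huang's theorem [8], Aaronson et al. [1] proved that approximate degree $k$ implies exact degree $O(k^2)$ and depth $O(k^4)$. The pointer functions of Ambainis et al. [2], derived from those of Göös, Pitassi and Watson [7], attain the fourth power up to logarithmic factors.

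For size on Boolean features, Chattopadhyay et al. [5] relate randomized and deterministic trees. Chattopadhyay, Dahiya and Lovett [4] relate approximate and exact sparsity of polynomials. These are the closest precedents for Theorems 2 and 1, respectively. Both relations are quasi-polynomial, so their exponents grow with the size of the model. Both also concern functions on a full cube, whereas the threshold tests on one continuous feature are logically dependent.

We use the degree theorem of [1] as a black box. Other borrowed ideas are credited where they appear.

## 3 Decision Trees and the Threshold Domain

This section fixes the model and collects two facts about polynomials. We write $\log$ for the base-two logarithm.

### 3.1 Ensembles as Sums of Boxes

All trees use tests of the form $x_i\ge\theta$, so each leaf is a box. An *ensemble* with $K$ classes is a collection of trees whose leaves hold vectors in $\mathbb R^K$. Tree weights are absorbed into these vectors. If the leaves of all the trees are $B_1,\dots,B_N$, the score vector is

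$$F=(F_1,\dots,F_K)=\sum_{j=1}^N v_j\mathbf 1_{B_j}.$$

We assume $N\ge2$. The ensemble has *margin* $\gamma\in(0,1]$ if every $x\in\mathbb R^d$ has a class $f(x)\in\{1,\dots,K\}$ with

$$\gamma\le F_{f(x)}(x)\le1,\qquad -1\le F_c(x)\le-\gamma\quad\text{for } c\ne f(x).$$

We call $f$ the *decision*. A tree is *equivalent* to the ensemble if it computes $f$ everywhere. A scalar two-class score $G$ corresponds to the vector $(-G,G)$.

For example, a weighted vote has margin $\gamma$ if the winning class always receives at least a fraction $(1+\gamma)/2$ of the weight. Our definition is more general, because it normalizes by the range of the score and allows cancellation between trees.

Replace each $x_i$ by the number of the ensemble's thresholds on feature $i$ that are at most $x_i$. The domain becomes a finite integer grid. A *cell* is a product $C=\prod_i[z_i,z_i']$ of integer intervals, and $z$ is its *corner*.

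The *cut* $(i,b)$ is the test $x_i\ge b$. It is *interior* to $C$ if $z_i<b\le z_i'$. A box $\prod_i[l_i,u_i]$ has the cuts $(i,l_i)$ and $(i,u_i+1)$. If a box meets $C$, its *support in $C$* is the set of features on which it has an interior cut. Within $C$, its indicator depends only on those features.

The ensemble has *order at most $k$ in $C$* if every leaf meeting $C$ has support of size at most $k$. This property passes to subcells.

### 3.2 The Threshold Basis

For $a\in C$, put $\psi_a(x)=\prod_i\mathbf 1[x_i\ge a_i]$. The *support* of $a$ is $S(a)=\{i:a_i>z_i\}$, and its *order* is $|S(a)|$. Taking differences in each coordinate shows that every real function $h$ on $C$ has a unique expansion

$$h=\sum_{a\in C}\hat h(a)\psi_a,\qquad \hat h(a)=\sum_{U\subseteq S(a)}(-1)^{|U|}h(a-\mathbf 1_U).\tag{1}$$

Here $\mathbf 1_U$ is the indicator vector of $U$. Equation (1) is Möbius inversion on a product of chains. We call $\hat h$ the *threshold spectrum* of $h$ on $C$.

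A box with support of size $k$ has at most $2^k$ nonzero coefficients, all of order at most $k$. This count does not depend on how many other thresholds are present. Spectra of trees with different discretizations can therefore be added directly. The spectrum of the decision $f$ is harder to control, because $f$ is a nonlinear function of the scores.

### 3.3 Properties of Bounded Polynomials

**Lemma 1** *There is an absolute constant $\kappa\in(0,1]$ with the following property. Let $G$ be a polynomial of degree at most $e$ with $\gamma\le|G|\le1$ on $\{0,1\}^s$. If the multilinear polynomial representing $\operatorname{sign}G$ has degree $s$, then $e\ge\kappa\gamma\sqrt s$.*

**Proof:** Aaronson et al. [1] prove that a function $\{0,1\}^s\to\{0,1\}$ approximated pointwise within $1/3$ by a polynomial of degree $k$ has exact degree $O(k^2)$.

Consider the function that is $0$ on $[-1,-\gamma]$, is $1$ on $[\gamma,1]$, and is linear in between. By Jackson's theorem [14], it is approximated within $1/3$ on $[-1,1]$ by a polynomial of degree $O(1/\gamma)$. Composing that polynomial with $G$ gives $s=O((e/\gamma)^2)$. ■

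We write $T_r$ for the Chebyshev polynomial, so that $T_r(\cos\theta)=\cos r\theta$. The next construction is a power of the Fejér kernel.

**Lemma 2** *For integers $n,\ell\ge1$, there is a polynomial $p$ of degree at most $\ell\sqrt{2n}$ with $p(0)=1$ and $0\le p(t)\le(2t)^{-\ell}$ for $1\le t\le n$.*

**Proof:** Let $r=\lceil\sqrt{2n}\rceil$ and

$$\varphi(t)=\frac{n\,(1-T_r(1-2t/n))}{2r^2t}.$$

Since $T_r(1)=1$ and $T_r'(1)=r^2$, this is a polynomial of degree $r-1$ with $\varphi(0)=1$. On $[1,n]$ we have $0\le\varphi(t)\le n/(r^2t)\le1/(2t)$. Take $p=\varphi^\ell$. ■

We also record a normalization. Fix $\gamma<1$ and let $\eta=(1-\gamma)/(1+\gamma)$. If $g$ takes values in $\{0,1\}$ and

$$g\le P\le g+\eta,\tag{2}$$

then $(2P-1-\eta)/(1+\eta)$ is a two-class score with margin $\gamma$ and decision $1+g$.

## 4 The Spectrum of an Ensemble's Decision

### 4.1 Locating the Nonzero Coefficients

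An index of order $s$ names $s$ thresholds, which could in principle come from $s$ unrelated leaves. The margin forces them to come from $O(\sqrt s/\gamma)$ leaves.

**Lemma 3** *Let the ensemble have margin $\gamma$, and let $C$ be a cell. Suppose $\hat f(a)\neq0$ on $C$, where $a$ has order $s\ge1$. Then there are at most $2\sqrt s/(\kappa\gamma)$ leaves meeting $C$ whose cuts include every $(i,a_i)$ with $i\in S(a)$. If the ensemble has order at most $k$ in $C$, then also $\sqrt s\le k/(\kappa\gamma)$.*

**Proof:** We have $f=\sum_c c\,(1+\operatorname{sign}F_c)/2$. Hence $\sigma=\operatorname{sign}F_c$ satisfies $\hat\sigma(a)\ne0$ for some class $c$.

Take any nonempty $R\subseteq S(a)$. By (1),

$$\hat\sigma(a)=\sum_{U\subseteq S(a)\setminus R}(-1)^{|U|}\sum_{V\subseteq R}(-1)^{|V|}\sigma(a-\mathbf 1_U-\mathbf 1_V).$$

Fix $U$ for which the inner sum is nonzero. The points $a-\mathbf 1_U-\mathbf 1_V$, for $V\subseteq R$, form a Boolean cube inside $C$. On this cube, $\sigma$ has full degree $|R|$.

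The indicator of a leaf is a product of one-feature indicators. For $i\in R$, its $i$-th factor varies on the cube only if $(i,a_i)$ is a cut of the leaf. Let $e$ be the largest number of these cuts that belong to a single leaf meeting the cube. Then $F_c$ has degree at most $e$ on the cube, and Lemma 1 gives

$$e\ge\kappa\gamma\sqrt{|R|}.\tag{3}$$

The cuts in question are interior to $C$. So order at most $k$ implies $e\le k$, and taking $R=S(a)$ proves the second assertion.

For the first assertion, start with $R=S(a)$. Choose a leaf attaining $e$, remove the corresponding $e$ features from $R$, and repeat. Inequality (3) applies to each new $R$. Every step therefore lowers $\sqrt{|R|}$ by

$$\sqrt{|R|}-\sqrt{|R|-e}\ \ge\ \frac{e}{2\sqrt{|R|}}\ \ge\ \frac{\kappa\gamma}{2}.$$

Thus $R$ is empty after at most $2\sqrt s/(\kappa\gamma)$ steps. ■

### 4.2 The Size of the Spectrum

**Theorem 1** *The decision of an ensemble with $N$ leaves and margin $\gamma$ has at most $(2d+1)^dN^{O(\sqrt d/\gamma)}$ nonzero threshold coefficients. For every fixed $\gamma<1$ and every $d$, there are ensembles with margin $\gamma$ and arbitrarily large $N$ whose decisions have $N^{\Omega(\sqrt d)}$ nonzero coefficients. The constant in the lower bound depends only on $\gamma$.*

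**Proof:** Let $L=\min(d,\lfloor2\sqrt d/(\kappa\gamma)\rfloor)$. By Lemma 3, every index with a nonzero coefficient can be specified as follows. List $L$ leaves, allowing repetition. For each feature $i$, either set $a_i=z_i$ or choose one of their at most $2L$ cuts on that feature. There are at most $N^L(2L+1)^d$ possibilities.

For the lower bound, let $g$ on $\{0,\dots,2M-1\}^d$ indicate that all coordinates are odd. The indicator that $x_i$ is odd equals $\sum_{b=1}^{2M-1}(-1)^{b+1}\mathbf 1[x_i\ge b]$. So $g$ has $(2M-1)^d$ nonzero coefficients, all of positive order.

Apply Lemma 2 with $n=d$ and $2^{-\ell}\le\eta$. Let $P(x)$ be $p$ evaluated at the number of even coordinates of $x$. Then (2) holds, and $P$ has degree at most $e=O(\sqrt d)$ in the parity indicators. Each monomial is a sum of at most $M^e$ boxes, and each box is computed by a tree with at most $2d+1$ leaves. For large $M$, the resulting ensemble has $N\le M^{2e}$ leaves. Its decision has at least $M^d\ge N^{d/(2e)}$ nonzero coefficients. ■

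Here and below, a function on a grid is extended to $\mathbb R^d$ by rounding each coordinate down and clamping it to the grid. This preserves both the margin and the number of boxes.

## 5 Construction of a Decision Tree from the Threshold Spectrum

The construction has two stages. The first divides the domain into cells in which the ensemble has low order. The second computes the spectrum of the decision in each cell and grows a subtree from it.

### 5.1 Lowering the Order

We combine slab partitions, as used for binary space partitions [6], with iterative reweighting [16].

**Lemma 4** *For every ensemble and every integer $k\ge0$, there is a tree of depth at most*

$$\frac{d\log N}{k+1}+d(\log d+5)$$

*such that the ensemble has order at most $k$ in each of its terminal cells.*

**Proof:** Let $\rho=\lceil(3N)^{1/(k+1)}\rceil$, and give each of the $N$ boxes weight one. Along each branch, process the features $i=1,\dots,d$ in turn.

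Let $W$ be the total weight of the boxes meeting the current cell. Place the weight of each such box on each of its interior cuts on feature $i$. The total load is at most $2W$.

Scan these cuts in increasing order. Split at a cut whenever the load since the last split, including the present cut, exceeds $W/(d\rho)$. This gives at most $2d\rho$ slabs, which a tree of depth $\lceil\log(2d\rho)\rceil$ distinguishes.

In each slab, discard the boxes that miss it. The boxes that still have $i$ in their support weigh at most $W/(d\rho)$ in total. Multiply their weights by $\rho$. The total weight in the slab is now at most $(1+1/d)W$.

After all $d$ features, the total weight in any cell is less than $3N\le\rho^{k+1}$. The range of feature $i$ is unchanged after step $i$, so a box with final support $S$ has weight $\rho^{|S|}$. Hence $|S|\le k$. The depth is at most $d\lceil\log(2d\rho)\rceil$, which gives the stated bound. ■

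### 5.2 Choosing Splits from the Spectrum

A *fractional cover* of $f$ on a cell is a vector $w\in[0,\infty)^d$ such that

$$\sum_{i\in S(a)}w_i\ge1\quad\text{whenever } a\ne z \text{ and } \hat f(a)\ne0.$$

Its *cost* is $\sum_iw_i$. A cheap cover guarantees that some feature occurs in a large share of the coefficients.

**Lemma 5** *If the ensemble has margin $\gamma$ and order at most $k$ in a cell, then $f$ has a fractional cover of cost at most $5k^2/\gamma$ on that cell.*

The appendix contains the proof. What matters is that the cost does not depend on the number of values a feature takes.

Give each index $a\ne z$ with $\hat f(a)\neq0$ the weight $2^{|S(a)|}$. Let $\Phi$ be the total weight, and let $\Phi_i$ be the weight of the indices whose support contains $i$. The *splitting rule* is as follows.

- If $\Phi=0$, then $f$ is constant on the cell. Make a leaf.
- Otherwise choose $i$ maximizing $\Phi_i$. Let $b$ be a weighted median of the values $a_i$ among the indices counted in $\Phi_i$. Test $x_i\ge b$.

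Knop et al. [9] use fractional covers of monomials in a similar way for Boolean AND-functions.

**Lemma 6** *Suppose $f$ has a fractional cover of cost at most $\beta$ on every subcell of $C$, where $\beta\ge1$. If $\Phi>0$ on $C$, the splitting rule builds a tree for $f$ on $C$ of depth at most $4\beta\ln\Phi$.*

**Proof:** A cover $w$ satisfies $\sum_iw_i\Phi_i\ge\Phi$. The chosen feature therefore has $\Phi_i\ge\Phi/\beta$.

In the child $x_i<b$, every $\psi_a$ with $a_i\ge b$ vanishes, and the other terms are unchanged. The total weight falls by at least $\Phi_i/2$.

In the child $x_i\ge b$, the corner has $i$-th coordinate $b$. Each $\psi_a$ restricts to the basis function obtained by replacing $a_i$ with $\max(a_i,b)$. Its order falls by one if $z_i<a_i\le b$, and is otherwise unchanged. Collecting equal terms cannot increase the total weight. So the total falls by at least $\Phi_i/4$.

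A node at depth $t$ thus has total weight at most $\Phi\exp(-t/(4\beta))$. An internal node has total weight at least $2$. The depth is therefore at most $1+4\beta\ln(\Phi/2)\le4\beta\ln\Phi$. ■

### 5.3 The Complete Algorithm

```
Function BuildTree(input: ensemble, margin γ)
1   k ← ⌊(γ³d)^(1/4)⌋
2   L ← ⌊2k/(κγ)²⌋
3   build the tree of Lemma 4
4   for each terminal cell C
5       list the indices whose cuts come from at most L leaves meeting C
6       compute their coefficients by Equation (1)
7       grow a subtree on C by the splitting rule
8   return the tree
```

Figure 1: Constructing an equivalent tree from an ensemble with margin $\gamma$.

**Theorem 2** *Every ensemble with $N$ leaves on $d$ features and margin $\gamma$ has an equivalent tree of depth $O(\Delta)$, where*

$$\Delta=(d/\gamma)^{3/4}\log N+d\log2d.$$

*The algorithm in Figure 1 finds it in $K\cdot2^{O(\Delta)}$ arithmetic operations and comparisons. If $\log N\ge d^{1/4}\log 2d$, the tree has $N^{O((d/\gamma)^{3/4})}$ leaves. All implied constants are absolute.*

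**Proof:** Since $k+1\ge(\gamma^3d)^{1/4}$, the tree of Lemma 4 has depth $O(\Delta)$. If $k=0$, the decision is constant on each terminal cell. Assume $k\ge1$, and fix a terminal cell $C$.

By Lemma 3, the cuts of any index with a nonzero coefficient come from at most $L$ leaves meeting $C$. These leaves have at most $2kL$ interior cuts, on at most $kL$ features. An index is determined by its set of cuts. So there are at most $(4^kN)^L$ such indices, each of order at most $kL$. It follows that

$$\Phi\le(8^kN)^L.$$

Lemma 5 applies to every subcell of $C$. By Lemma 6, the subtree on $C$ has depth at most

$$\frac{20k^2}{\gamma}\,L\ln(8^kN)=O\!\left(\frac{k^3}{\gamma^3}\log N+\frac{k^4}{\gamma^3}\right).$$

The choice of $k$ gives $k^3/\gamma^3\le(d/\gamma)^{3/4}$ and $k^4/\gamma^3\le d$. This proves the depth bound, and the bound on leaves follows.

Each cell has $2^{O(\Delta)}$ candidate indices. Each coefficient needs at most $2^d$ evaluations of $f$, at cost $O(N(d+K))$ apiece. A split takes time polynomial in $d$ and the length of the current list. There are $2^{O(\Delta)}$ nodes, so the time bound follows. ■

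### 5.4 Weighted Votes and Exact Scores

Two familiar special cases have a smaller exponent. Call an ensemble *convex* if it is a convex combination of trees whose leaf vectors lie in $[-1,1]^K$. Weighted votes are of this kind.

**Corollary 1** *A convex ensemble with margin $\gamma$ has an equivalent tree of depth $O(\gamma^{-1}d^{2/3}\log N+d\log 2d)$. The same bound holds for arbitrary weights when $\gamma=1$.*

**Proof:** Consider a convex ensemble in a cell with corner $z$ where it has order at most $k$. Let $\gamma w_i$ be the total weight of the trees whose leaf containing $z$ has $i$ in its support. Then $\sum_iw_i\le k/\gamma$.

If $a\ne z$ and $\hat f(a)\ne0$, Equation (1) supplies a point $y$ that agrees with $z$ outside $S(a)$ and has $f(y)\ne f(z)$. The score of class $f(z)$ differs by at least $2\gamma$ between these points. So trees of total weight at least $\gamma$ send $y$ and $z$ to different leaves. In each of them, the support of the leaf containing $z$ meets $S(a)$. Hence $w$ is a fractional cover.

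Repeat the proof of Theorem 2 with $\beta=k/\gamma$ and $k=\lfloor\gamma d^{1/3}\rfloor$. The second stage has depth $O(k^2\gamma^{-3}(\log N+k))$, which gives the first assertion.

If $\gamma=1$, then $f$ is an affine function of the scores. In a cell of order at most $k$ we therefore have $\Phi\le4^kN$. Use $\beta=5k^2$ and $k=\lfloor d^{1/3}\rfloor$. ■

The next section shows that for general weights the exponent $d^{3/4}$ cannot be lowered.

## 6 A Worst-Case Study of Ensembles with a Margin

### 6.1 From Symbols to Continuous Features

Identify an alphabet $\Sigma$ with $\{0,\dots,q-1\}$. The *lift* of a function $g$ on $\Sigma^n$ is the function $g(x_1\bmod q,\dots,x_n\bmod q)$ on $\{0,\dots,Mq-1\}^n$. This grid consists of $M^n$ *blocks*, each a translate of $\Sigma^n$.

**Lemma 7** *Consider a tree with $Z$ leaves on this grid, and an integer $1\le D\le n$. On all but a fraction at most $Z4^nM^{-D}$ of the blocks, the tree's output can be computed by adaptively reading fewer than $D$ of the $n$ symbols.*

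**Proof:** Fix a block and simulate the tree. A test that is not interior to the block has a known outcome. For any other test, read the symbol of the feature tested. Every feature read on the way to a leaf belongs to the support of that leaf in the block.

Now fix a leaf. For each feature, at most two of the $M$ block ranges have a cut of this leaf in their interior. So the leaf has support of size at least $D$ in at most a fraction $\binom nD(2/M)^D\le4^nM^{-D}$ of the blocks. Sum over the leaves. ■

As an example, the conjunction of $d$ bits requires $d$ reads, so its lift requires $(M/4)^d$ leaves. The lift is the sign of $\sum_i(x_i\bmod2)-d+1/2$. After scaling, this is an ensemble with $2dM$ leaves and margin $1/(2d-1)$. This justifies the remark in the introduction.

### 6.2 Two Pointer Functions

The following are large-alphabet versions of functions from [7, 2]. The adversary in Lemma 9(a) is that of [2]. The counting argument in Lemma 8 is what avoids a logarithmic loss.

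Let $m\ge2$, and arrange $n=2m^2$ positions in $2m$ rows and $m$ columns. Each position holds one of three kinds of symbol:

- a *blank*;
- a *mark*, with a label in $\{1,\dots,m\}$;
- a *list* $\pi\in\{1,\dots,2m\}^m$.

A *claim* is a pair $(u,\pi)$ consisting of a position and a list. It is *present* in an input if position $u$ holds $\pi$. If $u$ is in column $j$, the claim has $3m-2$ *conditions*:

1. Each other position of column $j$ is blank.
2. For each column $j'\ne j$, row $\pi(j')$ of column $j'$ holds a mark labeled $j$.

Let $g=1$ if some present claim has all its conditions satisfied, and $g=0$ otherwise. Define $g'$ in the same way, except that condition 2 accepts a mark with any label.

For either function, at most one present claim satisfies all its conditions. Indeed, such a claim excludes other lists from its own column and puts a mark in every other column.

**Lemma 8** *Fix $\gamma<1$. The lifts of $g$ and $g'$ are decided by two-class ensembles with margin $\gamma$ and at most $AM^{e+1}$ leaves, where $\log A=O(m\log m)$. One can take $e=O(\sqrt m)$ for $g$ and $e=O(\sqrt m\log m)$ for $g'$. The constants depend only on $\gamma$.*

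**Proof:** Let $v_{u,\pi}$ be the number of violated conditions of the claim $(u,\pi)$. Take $p$ from Lemma 2 for the interval $[1,3m]$, and put

$$P=\sum_{(u,\pi)}\mathbf 1[(u,\pi)\text{ is present}]\;p(v_{u,\pi}).$$

The present claims without violations contribute exactly the value of the function. To establish (2), we must bound the contribution of the others by $\eta$.

For $g'$, at most $2m^2$ claims are present. Each one with a violation contributes at most $2^{-\ell}$, so $\ell=O(\log m)$ suffices.

For $g$, fix $t\ge1$. Let $J$ be the set of columns containing a present claim with at most $t$ violations. Each column in $J$ holds at most $t$ marks and at most $t+1$ lists.

For every $j\in J$, the columns of $J$ together hold at least $|J|-1-t$ marks labeled $j$. Marks with different labels occupy different positions, so

$$|J|\,(|J|-1-t)\le t\,|J|.$$

Hence $|J|\le2t+1$. At most $(2t+1)(t+1)\le6t^2$ present claims therefore have at most $t$ violations. For $\ell\ge4$, the claims with violations contribute at most

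$$\sum_{t\ge1}6t^2(2t)^{-\ell}\le10\cdot2^{-\ell}.$$

A constant $\ell$ suffices.

It remains to count leaves. Let $e=\lceil\ell\sqrt{6m}\rceil$, and order the alphabet so that the marks are consecutive. In the lift, the presence of a claim and each of its conditions is the event that one feature lies in a union of $M$ intervals.

There are $2m^2(2m)^m$ claims. For each, $p(v_{u,\pi})$ expands into at most $2^{3m}$ multilinear monomials of degree at most $e$ in the indicators of its conditions. Multiplied by the presence indicator, each monomial is a sum of at most $M^{e+1}$ boxes. Each box is computed by a tree with at most $2n+1$ leaves. The normalization following (2) adds one constant tree. ■

**Lemma 9**

*(a) Computing $g$ requires at least $m^2$ reads in the worst case.*

*(b) There is a distribution $\mu$ on $\Sigma^n$ under which every deterministic algorithm making at most $D$ reads errs on $g'$ with probability at least $1/2-D/m^2$.*

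**Proof:** We may assume that no position is read twice.

(a) In each column, answer the first $m$ reads with blanks. Answer the next $m$ with marks labeled $1,\dots,m$.

After fewer than $m^2$ reads, some column $j$ has shown only blanks and has an unread position. Every other column either has an unread position or has shown a mark labeled $j$. The input can therefore be completed so that a claim in column $j$ is present and satisfied. It can also be completed with blanks, which gives $g=0$. So the value is still undetermined.

(b) Form $X_0$ by placing one mark, labeled $1$, in an independent uniform row of each column, with blanks elsewhere. Form $X_1$ by choosing a uniform column and replacing its mark with the list of the rows of all the marks. Then $g'(X_0)=0$ and $g'(X_1)=1$. Let $\mu$ be the equal mixture of their distributions.

Run the algorithm on $X_0$. A read in a column with at most $m$ earlier reads finds a mark with conditional probability at most $1/m$. At most $D/m$ columns receive more than $m$ reads. The expected number of marks found is thus at most $2D/m$.

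The runs on $X_0$ and $X_1$ coincide unless the mark in the chosen column is found. This has probability at most $2D/m^2$. Whenever the runs coincide, one of the two answers is wrong. ■

### 6.3 The Lower Bounds

**Theorem 3** *For every $\gamma\in(0,1)$, there are constants $c_1,c_2>0$ such that the following hold whenever $d\ge8$ and $\log N\ge c_2\sqrt d\log d$.*

*(a) Some two-class ensemble on $d$ features, with margin $\gamma$ and at most $N$ leaves, has no equivalent tree with fewer than $N^{c_1d^{3/4}}$ leaves.*

*(b) For some such ensemble and some distribution on $\mathbb R^d$, every tree that agrees with the decision with probability at least $3/5$ has at least $N^{c_1d^{3/4}/\log d}$ leaves.*

**Proof:** Let $m=\lfloor\sqrt{d/2}\rfloor$, and use $n=2m^2$ of the features. The others can be fixed to constants in any tree under consideration.

Apply Lemma 8 with $M=\lfloor(N/A)^{1/(e+1)}\rfloor$. Taking $c_2$ large enough ensures that $A\le\sqrt N$, that $M\ge N^{1/(4(e+1))}$, and that $M$ exceeds any prescribed absolute constant.

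(a) Suppose a tree with $Z$ leaves computes the lift of $g$. By Lemma 9(a), every block requires $m^2$ reads. Lemma 7 then gives

$$Z\ge M^{m^2}4^{-n}=(M/16)^{m^2}\ge M^{m^2/2}\ge N^{m^2/(8(e+1))}.$$

Since $e=O(\sqrt m)$, the exponent is $\Omega(m^{3/2})=\Omega(d^{3/4})$.

(b) Use the lift of $g'$. Draw a uniform block, and independently draw the symbols from $\mu$. Let $D=\lceil m^2/20\rceil$, and suppose $Z\le M^D4^{-n}/20$.

By Lemma 7, on at least $19/20$ of the blocks the tree can be simulated with at most $D-1<m^2/20$ reads. By Lemma 9(b), its error is then at least $(19/20)(9/20)>2/5$. Agreement $3/5$ therefore forces

$$Z>M^D4^{-n}/20\ge M^{m^2/40}\ge N^{m^2/(160(e+1))}.$$

Since $e=O(\sqrt m\log m)$, the exponent is $\Omega(d^{3/4}/\log d)$. ■

## 7 Conclusions

Fix a uniform margin in $(0,1)$, and let $N$ be large in terms of $d$. Theorems 2 and 3 show that replacing an ensemble by one axis-parallel tree costs $N^{\Theta(d^{3/4})}$ leaves and depth $\Theta(d^{3/4}\log N)$ in the worst case. The route suggested in [13], from trees to a spectrum and back, attains this exponent up to a constant factor. It does so using the threshold basis, a preliminary partition that lowers the order, and splits chosen from the spectrum of the decision.

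Two questions remain open. We have not shown that the dependence on $\gamma$ in Theorem 2 is optimal as $\gamma$ tends to zero. We also do not know the true exponent for convex ensembles. At constant margin it is $O(d^{2/3})$ by Corollary 1, so cancellation between trees is essential to the worst case.

## Appendix: Fractional Covers for Many-Valued Features

On the Boolean cube, fractional block sensitivity is at most quadratic in approximate degree [11]. We adapt the proof of Anshu, Ben-David and Kundu [3] to features with any number of values.

We need the following theorem of Ehlich and Zeller and of Rivlin and Cheney, in the form given in [12]. Suppose a real polynomial $h$ satisfies $b_1\le h(t)\le b_2$ for $t=0,\dots,n$, and $|h'|\ge\lambda$ somewhere on $[0,n]$. Then

$$(\deg h)^2\ge\frac{\lambda n}{\lambda+b_2-b_1}.\tag{4}$$

**Proof of Lemma 5:** Let $z$ be the corner of the cell, and let $G=F_{f(z)}$. Then $G(z)\ge\gamma$. Let $\mathcal S$ be the family of supports of the indices $a\neq z$ with $\hat f(a)\neq0$. We may assume that $\mathcal S$ is nonempty.

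For $S=S(a)\in\mathcal S$, the function $f$ is not constant on the points appearing in (1). All those points agree with $z$ outside $S$. One of them, $y^S$, has $f(y^S)\ne f(z)$, and hence $G(y^S)\le-\gamma$.

Let $\nu$ be the least cost of a fractional cover. By linear programming duality, there are rationals $p_S\ge0$ with

$$\sum_Sp_S=\nu,\qquad\sum_{S\ni i}p_S\le1\quad\text{for every } i.$$

Let $Q$ be a multiple of their common denominator. Form a sequence $S_1,\dots,S_n$, with $n=Q\nu$, in which $S$ occurs $Qp_S$ times. Each feature belongs to at most $Q$ of its entries.

Put $r=\lceil(\pi/2)\sqrt Q\rceil$ and $\alpha=1-\cos(\pi/r)$, so that $\alpha\le\pi^2/(2r^2)\le2/Q$. The polynomial

$$\omega(s)=\frac{1-T_r(1-\alpha s)}2$$

has degree $r$ and maps $[0,Q]$ into $[0,1]$. It satisfies $\omega(0)=0$ and $\omega(1)=1$. In particular, $\tilde\omega(s)=\omega(s)/s$ is a polynomial of degree $r-1$.

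For $u\in\{0,1\}^n$, let $s_i=\sum_{j:\,i\in S_j}u_j$. Draw a point $X$ of the cell with independent coordinates, as follows.

- With probability $1-\omega(s_i)$, set $X_i=z_i$.
- For each $j$ with $i\in S_j$, set $X_i=y_i^{S_j}$ with probability $u_j\tilde\omega(s_i)$.

These probabilities are nonnegative and sum to one. Each is a polynomial in $u$ of degree at most $r$.

On the cell, $G$ is a sum of functions of at most $k$ features. Therefore $H(u)=\mathbb E\,G(X)$ is a polynomial of degree at most $kr$, and $|H|\le1$ on $\{0,1\}^n$. At $u=0$ we have $X=z$. At the $j$-th unit vector we have $X=y^{S_j}$.

Average $H$ over the inputs of each Hamming weight. This symmetrization [12] gives a univariate polynomial $h$ of degree at most $kr$ with

$$|h(t)|\le1\quad(t=0,\dots,n),\qquad h(0)\ge\gamma,\qquad h(1)\le-\gamma.$$

By the mean value theorem, $|h'|\ge2\gamma$ somewhere on $[0,1]$. Inequality (4) gives $k^2r^2\ge\gamma Q\nu/2$. Letting $Q\to\infty$, we obtain

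$$\nu\le\frac{\pi^2k^2}{2\gamma}\le\frac{5k^2}{\gamma}.\qquad■$$
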